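# Global Convergence and a Sharp Learning-Rate Threshold for Low-Rank Quadratic Wasserstein GANs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quadratic Wasserstein GAN plays a linear generator of rank $r$ against a convex quadratic potential on $\mathbb R^d$. Its minimax solution is principal component analysis (PCA). Global stability of gradient training is known for $r=d$. For $r<d$ the game has a positive duality gap, the optimal discriminator is singular, and earlier work obtained stability by changing the architecture. We prove that the unchanged game can be solved by gradient descent-ascent flow. If the ratio $\gamma$ of the two learning rates exceeds an explicit bound, which does not depend on the initialization, then every trajectory converges and almost every trajectory learns a PCA solution. We also find the exact onset of convergence. It is $\gamma=1/\lambda_r$, where $\lambda_r$ is the $r$-th largest eigenvalue of the data covariance.

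## 1 Introduction

We study whether a generative adversarial network (GAN) can learn a low-dimensional Gaussian approximation of its data by simultaneous gradient descent and ascent. The generator is linear, the loss is the 2-Wasserstein distance in dual form, and the discriminator is a convex quadratic function. Feizi et al. (2020) introduced this *quadratic GAN* as a benchmark in which the right answer, PCA, is known. They proved global stability when the latent dimension $r$ equals the data dimension $d$.

Generators are usually given fewer latent than ambient dimensions, and PCA is only of interest in that case. Two difficulties then appear. First, the minimax and maximin values differ, so there is no Nash equilibrium. Second, the generated distribution lies in a proper subspace, so the optimal potential degenerates and its convex conjugate takes infinite values. Zhu et al. (2020) showed that gradient play can fail to be locally asymptotically stable in this setting. They attributed the failure to the duality gap and designed a different architecture without one.

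This leaves open whether the original low-rank game can be trained to the PCA solution at all. We show that it can, from almost every initialization. The deciding quantity is the speed of the discriminator relative to the scale of the data.

### 1.1 Contributions

Let $K\succ0$ be the second-moment matrix of the data, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Let $\gamma$ be the learning rate of the discriminator divided by that of the generator. All results concern the continuous-time dynamics.

- We write the suboptimality of the discriminator as a Procrustes residual. This gives gradient inequalities whose constants do not deteriorate as the discriminator becomes singular (Lemma 3.2).
- We prove that unstable equilibria attract only a null set, although they lie where the vector field is undefined (Proposition 4.3).
- We show that PCA is learned from a nonempty open set of initializations if $\gamma\lambda_r>1$. It is learned only from a null set if $r<d$ and $\gamma\lambda_r<1$, apart from at most $r-1$ values of $\gamma$ that we do not treat (Theorem 5.2).
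- We prove convergence from every initialization, and to PCA from almost every initialization, when $\gamma\lambda_d\ge300\,r\,(\operatorname{tr}K/\lambda_d)^{3/2}$ (Theorem 5.4).

### 1.2 Related works

**Linear generators.** The closest works are Feizi et al. (2020) and Zhu et al. (2020). To our knowledge, no convergence guarantee was known for their original game with $r<d$. Cho and Suh (2019) relate the solution of the 1-Wasserstein GAN to PCA. Gemp and Mahadevan (2018) study modified dynamics for a different linear-quadratic game, which involves no convex conjugate.

**The Bures-Wasserstein loss.** Exact maximization over the discriminator gives the squared Bures-Wasserstein distance, whose Procrustes form is described by Bhatia et al. (2019). Bréchet et al. (2023) compute its gradient and critical points on matrices of fixed rank, and we use both. Their convergence results concern direct minimization of this loss with a full-rank covariance.

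**Timescale separation.** A faster discriminator is a standard remedy for instability (Heusel et al., 2017), with a local theory due to Jin et al. (2020) and Fiez and Ratliff (2021). Global results are available for smooth games under a Polyak-Łojasiewicz condition (Yang et al., 2020; Fiez et al., 2021). We take from that literature the form of our Lyapunov function, which adds the inner suboptimality to the value function. Its theorems do not apply here, because the Hessian is unbounded along every trajectory that learns a low-rank solution.

**Other games for PCA.** Lipshutz and Lipshutz (2026) prove almost global convergence of descent-ascent, at equal learning rates, for a Hebbian network. There the maximizing variable is an $r\times r$ matrix that is invertible at the solution.

### 1.3 Notations

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, and $\preceq$ for the positive semidefinite order. For an orthogonal projector $\Pi$, let $\Pi^\perp=I-\Pi$. A dot denotes a time derivative. "Null" and "almost every" refer to Lebesgue measure. Throughout, $1\le r\le d$ and $\lambda_{d+1}:=0$.

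## 2 The quadratic GAN and its gradient dynamics

The generator applies $G\in\mathbb R^{d\times r}$ to a standard Gaussian vector. The discriminator is the potential $x\mapsto\frac12x^\top Ax$, where $A=HH^\top$ and $H\in\mathbb R^{d\times d}$. Inserting this potential and its conjugate into the Kantorovich dual gives the game $\inf_G\sup_HJ$, with

$$J(G,H)=\operatorname{tr}\big[(I-A)K\big]+\operatorname{tr}\big[(I-A^{-1})GG^\top\big].\tag{1}$$

The data enter only through $K$, which may be a population or an empirical matrix. The parameter space is

$$\Theta=\{\theta=(G,H):\ \operatorname{rank}G=r,\ \det H\ne0\}.$$

Feizi et al. (2020) allow singular $H$ through a pseudoinverse and a range constraint. Keeping $H$ invertible gives the same minimax value (Lemmas 3.1 and 3.2) and lets both players follow their plain gradients.

Define

$$Y=H^{-1}G,\quad X=A^{-1}G,\quad P=Y^\top Y=G^\top X,\quad C=G^\top G,\quad E=XY^\top-KH.$$

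The descent-ascent flow with learning-rate ratio $\gamma>0$ is

$$\dot G=-\tfrac12\nabla_GJ=X-G,\qquad \dot H=\tfrac\gamma2\nabla_HJ=\gamma E.\tag{2}$$

We will also use

$$Q=\gamma P-I,\qquad M=\gamma K-I,\qquad R=XQ-MG=\gamma EY-\dot G.$$

The results of this section and the next are proved in Appendix B.

**Lemma 2.1 (Evolution equations).** *Along (2),*

$$\dot J=2\gamma\|E\|^2-2\|\dot G\|^2,\qquad \dot C=2(P-C),\qquad \tfrac{d}{dt}\log\det A=2\gamma(\|X\|^2-\operatorname{tr}K),\tag{3}$$

$$\tfrac d{dt}(A-\gamma GG^\top)=\gamma\,(2GG^\top-KA-AK),\tag{4}$$

$$H\dot Y=-R,\qquad \dot P=-X^\top R-R^\top X,\qquad \dot R=-A^{-1}RQ+f,\tag{5}$$

*where $f=\gamma(K-XX^\top)XQ+\gamma X\dot P-M\dot G$.*

Equation (4) contains no inverse, and it resembles the balancedness law of linear networks (Arora et al., 2018). Equation (5) indicates where the threshold comes from. As $A$ degenerates, the term $-A^{-1}RQ$ is strongly contracting or strongly expanding according to the signs of the eigenvalues of $Q$.

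**Lemma 2.2 (Existence and time averages).** *For every $\gamma>0$, every solution starting in $\Theta$ exists and stays in $\Theta$ for all $t\ge0$. Moreover,*

$$\limsup_{T\to\infty}\frac1T\int_0^T\left(\frac{\gamma\|E\|^2+\|X\|^2+\|G\|^2}{\operatorname{tr}K}+\frac{\operatorname{tr}(C^{-1}P)}{r}\right)dt\le4.$$

## 3 The generator loss and the discriminator gap

### 3.1 The generator loss

For $G$ of rank $r$, let $K^{1/2}G=US$ be the polar decomposition, so that $S=(G^\top KG)^{1/2}$ and $U^\top U=I$. The squared Bures-Wasserstein distance between $GG^\top$ and $K$ is

$$\Phi(G)=\operatorname{tr}K+\|G\|^2-2\operatorname{tr}S.$$

It is real analytic on matrices of rank $r$. Put

$$X_*=K^{1/2}U=KGS^{-1},\qquad N=G-X_*,\qquad \Phi_*=\textstyle\sum_{j>r}\lambda_j.$$

A *PCA solution* is a matrix $K\Pi$, where $\Pi$ projects onto an $r$-dimensional invariant subspace on which $K$ has eigenvalues $\lambda_1,\dots,\lambda_r$.

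**Lemma 3.1.** *We have $\nabla\Phi=2N$ and*

$$\Phi=\|N\|^2+\operatorname{tr}K-\operatorname{tr}(U^\top KU)\ \ge\ \|N\|^2+\Phi_*.\tag{6}$$

*A matrix $G$ of rank $r$ is critical if and only if $KG=GC$. Equivalently, $GG^\top=K\Pi$ for the orthogonal projector $\Pi$ onto an invariant subspace of $K$. The critical value is the sum of the omitted eigenvalues, and it equals $\Phi_*$ exactly at PCA solutions.*

The gradient and, for distinct eigenvalues, the critical points are due to Bréchet et al. (2023, Lemma D.3 and Theorem 4.2). For $r=d$, the identity in (6) is their Lemma C.4.

### 3.2 The discriminator gap

We compare the current discriminator with a best response through

$$\Gamma=\Phi(G)-J(G,H),\qquad D=X-X_*.$$

Since $\dot G=D-N$, the matrix $D$ is the error in the gradient that the generator receives.

**Lemma 3.2 (Gap inequalities).** *On $\Theta$ we have $\Gamma=\|K^{1/2}H-UY^\top\|^2$ and $\inf_H\Gamma=0$. With $p=\lambda_{\min}(P)$,*

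$$\|E\|^2\ge\lambda_d\,\Gamma+\frac{\lambda_d}{\lambda_1}\,p\,\|D\|^2,\tag{7}$$

$$\|E\|^2\ge\big(p-\tfrac12\|N\|^2\big)\|D\|^2,\tag{8}$$

$$p+\sqrt{p\,\Gamma}\ge\lambda_{\min}(S).\tag{9}$$

None of these bounds involves $\|A^{-1}\|$. Inequality (7) will give the global result and (8) the sharp threshold. Both are used through the function $V=\Phi+\Gamma$.

**Lemma 3.3.** *Along (2),*

$$\dot\Gamma=2\langle D,D-N\rangle-2\gamma\|E\|^2,\qquad \dot V=-2\|N\|^2-2\big(\gamma\|E\|^2-\|D\|^2\big).\tag{10}$$

## 4 Equilibria

This section describes the limits that training can reach. The proofs are in Appendix C.

**Definition 4.1.** An *equilibrium* is a pair $(G_0,H_0)$ such that $G_0$ is a critical point of $\Phi$ of rank $r$ and $H_0H_0^\top$ is the orthogonal projector $\Pi_0$ onto the range of $G_0$. It is *optimal* if $G_0G_0^\top$ is a PCA solution.

For $r<d$, every equilibrium lies outside $\Theta$. It is therefore not automatic that the gradients vanish along a convergent trajectory.

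**Lemma 4.2.** *Suppose that $GG^\top\to K\Pi_0$, where $\Pi_0$ projects onto an $r$-dimensional invariant subspace of $K$. Then $A\to\Pi_0$. If $1/\gamma$ is not an eigenvalue of $K$ on that subspace, then also $\dot G\to0$.*

The center-stable manifold theorem is unavailable for the same reason. We replace it by a direct comparison of pairs of trajectories.

**Proposition 4.3 (Unstable equilibria).** *Let $r<d$.*

*(i) Suppose that $\gamma\lambda_r<1$ and $\gamma\lambda_j\neq1$ for all $j<r$. The initial points for which $GG^\top$ converges to a PCA solution form a null set.*

*(ii) Suppose that $\gamma\lambda_d>1$. The initial points for which $(G,H)$ converges to a non-optimal equilibrium form a null set.*

## 5 Convergence analysis

Both convergence statements below rest on the following criterion. The proofs are in Appendix D.

**Lemma 5.1.** *Suppose that there are $c>0$ and $\beta\in(0,1)$ such that $C\succeq c^2I$ and $\|D\|^2\le\beta\gamma\|E\|^2$ for all large $t$. Then $(G,H)$ converges to an equilibrium. If the limit is optimal and $\lambda_r>\lambda_{r+1}$, the convergence is exponentially fast.*

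### 5.1 The threshold for learning PCA

**Theorem 5.2 (Sharp threshold).**

*(a) If $\gamma\lambda_r>1$, there is $\eta>0$ such that every trajectory starting in the nonempty open set $\{V<\Phi_*+\eta\}$ converges to an optimal equilibrium.*

*(b) If $r<d$, $\gamma\lambda_r<1$ and $\gamma\lambda_j\ne1$ for all $j<r$, then for almost every initial point $GG^\top$ does not converge to a PCA solution.*

**Remark 5.3.** If $(G,H)$ solves (2) for $(K,\gamma)$, then $(\sqrt s\,G,H)$ solves it for $(sK,\gamma/s)$. Rescaling the data is thus equivalent to changing the learning-rate ratio. With equal learning rates, the units of measurement determine which case of Theorem 5.2 applies.

### 5.2 Global convergence

**Theorem 5.4 (Global convergence to PCA).** *Let $K\succ0$, $1\le r\le d$ and*

$$\gamma\ \ge\ \frac{300\,r}{\lambda_d}\left(\frac{\operatorname{tr}K}{\lambda_d}\right)^{3/2}.\tag{11}$$

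*Then every trajectory of (2) in $\Theta$ converges to an equilibrium. For almost every initial point the equilibrium is optimal, so that $G(t)G(t)^\top$ converges to a PCA solution. For these initial points the convergence is exponentially fast if $\lambda_r>\lambda_{r+1}$.*

The function $V$ need not decrease at first. The proof uses Lemma 2.2 to find one time at which the gap is small and the generator is well conditioned. It then shows that both properties persist.

**Remark 5.5.** The infimum of $J$ over $G$ is $\operatorname{tr}[(I-A)K]$ if $A\succeq I$, and $-\infty$ otherwise. The maximin value is therefore $0$, while the minimax value is $\Phi_*$. Theorem 5.4 shows that this duality gap does not prevent global convergence.

## 6 Conclusion

Descent-ascent flow on the low-rank quadratic GAN performs PCA from almost every initialization once the discriminator is faster by a fixed finite factor. No regularization, projection or parameter sharing is required. The PCA solution starts to attract a set of positive measure at $\gamma=1/\lambda_r$.

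The bound (11) is sufficient, and we do not claim that it is sharp. We have not determined whether almost every trajectory learns PCA for all $\gamma>1/\lambda_r$. Discrete-time training also needs a separate analysis, since the flow becomes arbitrarily stiff as $A$ degenerates.

# Appendix

Appendix A tabulates the results. Appendices B, C and D contain the proofs, in the order of the statements.

## A Overview of the regimes

| Ratio $\gamma$ (for $r<d$) | Initial points that learn PCA | Reference |
|---|---|---|
| $\gamma<1/\lambda_r$, with $\gamma\ne1/\lambda_j$ for all $j$ | a null set | Theorem 5.2(b) |
| $\gamma>1/\lambda_r$ | at least a nonempty open set | Theorem 5.2(a) |
| $\gamma$ satisfies (11) | almost all | Theorem 5.4 |

## B Proofs of Sections 2 and 3

**Proof of Lemma 2.1.** The identities (3) follow, in order, from the chain rule, from $G^\top\dot G=P-C$, and from $\frac d{dt}\log\det A=2\operatorname{tr}(H^{-1}\dot H)$ with $E=(XX^\top-K)H$. Next,

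$$\dot A=\gamma(XG^\top+GX^\top-KA-AK),\qquad \tfrac d{dt}GG^\top=XG^\top+GX^\top-2GG^\top,$$

which gives (4).

Differentiating $G=HY$ gives $H\dot Y=\dot G-\gamma EY=-R$. Hence $Y^\top\dot Y=-X^\top R$, which yields $\dot P$. Differentiating $Y=H^\top X$ gives $\dot X=-A^{-1}R+\gamma(K-XX^\top)X$. Substituting into $\dot R=\dot XQ+\gamma X\dot P-M\dot G$ completes (5). ∎

**Proof of Lemma 2.2.** Let $\Psi=\|G\|^2+\gamma^{-1}(\operatorname{tr}A-\log\det A)$. By (3) and the formula for $\dot A$,

$$\dot\Psi=-2\|\dot G\|^2-2\operatorname{tr}(KA)+2\operatorname{tr}K\le2\operatorname{tr}K.$$

The sublevel sets of $\Psi$ are compact subsets of $\{\det H\neq0\}$, so the solution exists for all $t\ge0$. The rank of $G$ is preserved because $\dot G=(A^{-1}-I)G$. Since $a-\log a\ge a/2$ for $a>0$, both $\|G\|^2$ and $\operatorname{tr}A$ are $O(1+t)$. Thus $\log\det A$ and $\log\det C$ are at most $O(\log(2+t))$.

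We bound the four upper time averages separately.

- By the last identity in (3), that of $\|X\|^2$ is at most $\operatorname{tr}K$.
- Since $\frac d{dt}\|G\|^2\le\|X\|^2-\|G\|^2$, the same holds for $\|G\|^2$.
- Since $\frac d{dt}\log\det C=2\operatorname{tr}(C^{-1}P)-2r$, that of $\operatorname{tr}(C^{-1}P)$ is at most $r$.
- We have $\Psi-J\ge-\operatorname{tr}K$ and $\frac d{dt}(\Psi-J)\le2\operatorname{tr}K-2\gamma\|E\|^2$. So that of $\gamma\|E\|^2$ is at most $\operatorname{tr}K$. ∎

**Proof of Lemma 3.1.** The differential of $\operatorname{tr}S$ is $\frac12\operatorname{tr}(S^{-1}\,\mathrm d(G^\top KG))=\langle X_*,\mathrm dG\rangle$, so $\nabla\Phi=2N$. We have $G^\top X_*=S$ and $X_*^\top X_*=U^\top KU$. Expanding $\|N\|^2$ gives the identity in (6), and Ky Fan's maximum principle gives the inequality.

If $N=0$, then $S=G^\top X_*=C$ and $KG=GC$. Conversely, $KG=GC$ implies $S=C$ and $N=0$. The equation $(K-GG^\top)G=0$ says that $K$ and $GG^\top$ agree on the range of $G$. This is equivalent to that range being invariant with $GG^\top=K\Pi$. The value of $\Phi$ is then $\operatorname{tr}K-\operatorname{tr}(K\Pi)$. ∎

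**Proof of Lemma 3.2.** Put $Z=K^{1/2}H-UY^\top$ and $\Delta=P-S=G^\top D$. Using $HY=G$, we obtain

$$\|Z\|^2=\operatorname{tr}(KA)+\operatorname{tr}P-2\operatorname{tr}S=\Gamma,\qquad ZY=-U\Delta,\qquad E=DY^\top-K^{1/2}Z.\tag{12}$$

For $A=GS^{-1}G^\top+\varepsilon I$ and $\varepsilon\downarrow0$, we have $P\to S$ and $\operatorname{tr}(KA)\to\operatorname{tr}S$. Hence $\inf_H\Gamma=0$.

To prove (7), note that $U^\top K^{-1/2}D=S^{-1}\Delta$. By (12),

$$\|K^{-1/2}E\|^2=\|K^{-1/2}DY^\top\|^2+\Gamma+2\langle S^{-1}\Delta,\Delta\rangle\ge\frac p{\lambda_1}\|D\|^2+\Gamma.$$

The left side is at most $\|E\|^2/\lambda_d$.

To prove (8), expand $\|E\|^2$, drop the term $\|K^{1/2}Z\|^2$, and use $X_*=G-N$:

$$\|E\|^2\ge p\|D\|^2+2\langle D,X_*\Delta\rangle=p\|D\|^2+2\|\Delta\|^2-2\langle D,N\Delta\rangle\ge\big(p-\tfrac12\|N\|^2\big)\|D\|^2.$$

To prove (9), let $a$ be a unit vector with $Pa=pa$. Then $\|Sa-pa\|=\|ZYa\|\le\sqrt{p\,\Gamma}$. ∎

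**Proof of Lemma 3.3.** Use $\dot\Phi=2\langle N,\dot G\rangle$ and $\dot G=D-N$, together with the formula for $\dot J$ in (3). ∎

## C Proofs of Section 4

### C.1 Proof of Lemma 4.2

Equation (4) is an exponentially stable linear equation for $A-\gamma GG^\top$, with an input that is linear in $GG^\top$. So $A$ converges. Its limit solves $KA+AK=2K\Pi_0$ and therefore equals $\Pi_0$.

The ordered eigenvalues of $\gamma C-I$ converge to numbers $q_1^0,\dots,q_r^0$. Assume from now on that none of them is zero.

*Step 1: $P-C\to0$.* Since $A\preceq(1+o(1))I$, we have $P\succeq C-o(1)I$. By (3), $\int_{t-1}^{t+1}\operatorname{tr}(P-C)\to0$, and hence $\int_{t-1}^{t+1}\|P-C\|\to0$. We can therefore choose times $t_-<t<t_+$ with $t_+-t_-\to0$ and $(P-C)(t_\pm)\to0$ as $t\to\infty$.

Write $Q=Q_++Q_-$, where $Q_+\succeq0\succeq Q_-$ and $Q_+Q_-=0$. By (5),

$$\tfrac d{dt}\operatorname{tr}Q_\pm^2=-4\gamma\|XQ_\pm\|^2+4\gamma\langle XQ_\pm,MG\rangle\le\gamma\|MG\|^2=O(1).$$

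Comparison with time $t_-$ bounds $\operatorname{tr}Q_\pm^2(t)$ from above, and comparison with $t_+$ bounds it from below. Thus

$$\operatorname{tr}Q_+^2\to\sum_j\max(q_j^0,0)^2,\qquad \operatorname{tr}Q_-^2\to\sum_j\min(q_j^0,0)^2.$$

The ordered eigenvalues of $Q$ satisfy $q_j\ge q_j^0-o(1)$, so these two limits force $q_j\to q_j^0$. Hence $\operatorname{tr}(P-C)\to0$, and so $P-C\to0$. In particular, $Q$ and $Q^{-1}$ are eventually bounded, and $X=(R+MG)Q^{-1}=O(1+\|R\|)$.

*Step 2: $R$ is small on average.* Every limit point of $G$ satisfies $KG=GC$, so $MG=GQ+o(1)$. It follows that $G^\top R=(P-C)Q+o(1)\to0$, and then $\langle MG,R\rangle=o(1)(1+\|R\|)$. By (5),

$$\tfrac d{dt}\operatorname{tr}Q^2=-4\gamma\big(\|R\|^2+\langle MG,R\rangle\big).$$

Since $\operatorname{tr}Q^2$ converges, $\int_{t-1}^{t+1}\|R\|^2\to0$.

*Step 3: $R\to0$.* Choose new times $t_-<t<t_+$ with $t_+-t_-\to0$ and $R(t_\pm)\to0$. Let $T_\pm$ be the projectors onto the positive and negative spectral subspaces of $Q$. The spectrum of $Q$ stays away from zero, so $\dot T_\pm=O(\|\dot P\|)$. By (5),

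$$\tfrac d{dt}(RT_\pm)=-A^{-1}(RT_\pm)Q_\pm+O\big((1+\|R\|)^3\big).$$

The first term on the right cannot increase $\|RT_+\|$ and cannot decrease $\|RT_-\|$. Integrate forward from $t_-$ for the plus sign and backward from $t_+$ for the minus sign. For $\rho=\max_{[t_-,t_+]}\|R\|$ this gives

$$\rho\le\|R(t_-)\|+\|R(t_+)\|+O(1+\rho)\int_{t_-}^{t_+}(1+\|R\|^2)=o(1)(1+\rho).$$

So $R\to0$, and $\dot G=(R+MG-GQ)Q^{-1}\to0$. ∎

### C.2 Proof of Proposition 4.3

We construct an indefinite quadratic form that grows along differences of trajectories. This is a classical device in hyperbolic dynamics (Lewowicz, 1980). The work lies in choosing coordinates in which the singular terms either cancel or have a favorable sign.

*Step 1: reduction to a local statement.* Fix an equilibrium $\theta_0=(G_0,H_0)$, optimal in case (i) and non-optimal in case (ii), and a small $\varepsilon>0$.

- In case (i), let $\mathcal E$ be the compact set of all optimal equilibria, and put $\alpha=1$.
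- In case (ii), let $\mathcal E=\{\theta_0\}$, and put $\alpha=\varepsilon$.

Let $\mathcal S_\varepsilon(\theta_0)$ be the Borel set of initial points within $\varepsilon$ of $\theta_0$ whose trajectories satisfy $\operatorname{dist}(\theta,\mathcal E)\le\varepsilon$ and $\|\dot G\|\le\varepsilon$ for all $t\ge0$. We will show that it is null for some $\varepsilon=\varepsilon(\theta_0)$.

This suffices, by the covering argument of Lee et al. (2016). Countably many open balls of radius $\varepsilon(\theta_0)/2$ cover the equilibria in question. By Lemma 4.2, each trajectory described in the proposition lies in one of the corresponding sets $\mathcal S_\varepsilon(\theta_0)$ at some integer time. The flow maps are local diffeomorphisms, so preimages of null sets are null.

Implied constants below do not depend on $\varepsilon$, on time or on the trajectories. Put

$$X_0=G_0,\qquad Y_0=H_0^\top G_0,\qquad C_0=G_0^\top G_0=Y_0^\top Y_0,\qquad Q_0=\gamma C_0-I.$$

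Then $Q_0$ is invertible, $G_0Y_0^\top=KH_0$ and $\Pi_0^\perp H_0=0$. The same relations hold at every point of $\mathcal E$. Along a trajectory from $\mathcal S_\varepsilon(\theta_0)$ we have $X=G+O(\varepsilon)$ and $Y=H^\top X$. Consequently:

- $G,H,X,Y,C^{-1},Q^{-1}$ are bounded and lie within $O(\alpha)$ of their values at $\theta_0$.
- $\dot G,\dot H,R,\dot P$ and $Y^\top\dot Y$ are $O(\varepsilon)$.

We have no pointwise bound on $\dot Y$. Instead, (5) shows that $b=\langle R,RQ^{-1}\rangle$ satisfies

$$b=O(\varepsilon^2),\qquad \dot b=-2\|\dot Y\|^2+O(\varepsilon).\tag{13}$$

*Step 2: the fast coordinate.* Take two such trajectories and mark the second with tildes. Let $g=\tilde G-G$, define $h,x,y$ likewise, and put $z=(g,h)$. The following relations are exact:

$$\dot g=x-g,\qquad \dot h=\gamma(xY^\top+\tilde Xy^\top-Kh),\qquad y=h^\top X+\tilde H^\top x,\qquad g=hY+\tilde Hy.$$

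The last two give $\tilde Ax=g-hY-\tilde Hh^\top X$. Let $\Pi$ project onto the range of $\tilde G$. Since $\tilde G^\top x=\tilde X^\top\tilde Ax=O(\|z\|)$,

$$\Pi x=x_0(z)+O(\alpha\|z\|),\qquad x_0(z):=\Pi_0(g-hY_0-H_0h^\top G_0).$$

The remaining component $\xi=\Pi^\perp x$ is not controlled by $\|z\|$. Define

$$F=\Pi^\perp\tilde H=O(\varepsilon),\qquad \zeta=F^\top\xi=\tilde H^\top\xi,\qquad w=Wz:=\Pi^\perp(g-hY-\tilde Hh^\top\tilde G).$$

Then $w=F\big(\zeta+\tilde H^\top\tilde G\,\tilde C^{-1}\tilde G^\top x+h^\top(X-\tilde G)\big)$. Now $\tilde H^\top\tilde G=\tilde Y+O(\varepsilon)$ and $F\tilde Y=\Pi^\perp\tilde G=0$. Therefore $w=F(\zeta+e)$ for some $e=O(\alpha\|z\|)$, and

$$\|w\|=O(\varepsilon)(\|\zeta\|+\|z\|),\qquad 2\langle w,\xi\rangle=2\langle\zeta+e,\zeta\rangle\ge\|\zeta\|^2-O(\alpha\|z\|^2).\tag{14}$$

Let $\iota(\xi)=(\xi,\gamma\xi Y^\top)$. The difference equations become

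$$\dot z=\mathcal Lz+\iota(\xi)+O(\alpha\|z\|+\|\zeta\|),\tag{15}$$

with the constant linear operator

$$\mathcal Lz=\Big(x_0-g,\ \gamma\big[x_0Y_0^\top+G_0(h^\top G_0+H_0^\top x_0)^\top-Kh\big]\Big),\qquad x_0=x_0(z).$$

At $\theta_0$, the maps $\iota$ and $W$ become $\iota_0(\xi)=(\xi,\gamma\xi Y_0^\top)$ and $W_0z=\Pi_0^\perp(g-hY_0)$. Because $\xi^\top\tilde G=0$, we have exactly $W\iota(\xi)=-\xi Q$. Hence

$$\dot w=-\xi Q+W_0\mathcal Lz-\Pi^\perp h\dot Y+O(\alpha\|z\|+\|\zeta\|).\tag{16}$$

*Step 3: the slow coordinate.* Put

$$u=z+\iota(wQ^{-1}),\qquad \sigma=\|u\|\,\|\dot Y\|,\qquad m^2=\|u\|^2+\|\zeta\|^2+\sigma^2.$$

For small $\varepsilon$, (14) gives $\|w\|=O(\varepsilon)(\|u\|+\|\zeta\|)$ and $\|z\|=O(\|u\|+\varepsilon\|\zeta\|)$. The second component of $u$ is $h+\gamma wQ^{-1}Y^\top$, and $Y^\top\dot Y=O(\varepsilon)$. So $h\dot Y=O(\sigma+\varepsilon\|w\|)$.

The terms containing $\xi$ in (15) and (16) cancel in $\dot u$. We obtain

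$$\dot u=\mathcal Au+O\big(\alpha\|u\|+\|\zeta\|+\sigma+\|w\|\|\dot Y\|\big),\qquad \dot w=-\xi Q+O(m),\tag{17}$$

where $\mathcal Az=\mathcal Lz+\iota_0\big((W_0\mathcal Lz)Q_0^{-1}\big)$.

*Step 4: an expanding direction.* We choose a vector $z_+$ and a quadratic form $\mathcal Q$.

In case (i), take unit vectors $v$ and $a$ with $\Pi_0v=0$ and $C_0a=\lambda_ra$. Let $z_+=\iota_0(va^\top)$ and $\mathcal Q(u)=-\|u\|^2$. Then $W_0z_+=-va^\top Q_0$.

In case (ii), non-optimality provides unit vectors with $\Pi_0v=0$, $Kv=\lambda'v$, $C_0a=\lambda a$ and $\lambda'>\lambda$. Let

$$z_+=(g_+,h_+)=(\lambda va^\top,\ va^\top Y_0^\top).$$

Then $g_+=h_+Y_0$ and $h_+^\top G_0=0$. It follows that $W_0z_+=0$, $\mathcal Lz_+=(-g_+,-\gamma\lambda'h_+)$ and $W_0\mathcal Lz_+=(\gamma\lambda'-1)g_+$. Using $g_+Y_0^\top=\lambda h_+$, we find

$$\mathcal Az_+=\nu_+z_+,\qquad \nu_+=\frac{\gamma(\lambda'-\lambda)}{\gamma\lambda-1}>0.$$

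Pick $\nu\in(0,\nu_+)$ that is not the real part of an eigenvalue of $\mathcal A$. Solving Lyapunov equations on the stable and unstable subspaces of $\mathcal A-\nu I$ gives a quadratic form $\mathcal Q$ with

$$\mathrm d\mathcal Q(u)[\mathcal Au]-2\nu\mathcal Q(u)\ge2\|u\|^2\quad\text{for all }u.$$

Evaluating at $z_+$ shows that $\mathcal Q(z_+)>0$.

In both cases, for every $\Lambda>0$, the form

$$\mathcal N_0(z)=\mathcal Q\big(z+\iota_0((W_0z)Q_0^{-1})\big)-\Lambda\langle W_0z,(W_0z)Q_0^{-1}\rangle$$

is positive at $z_+$. Its value there is $\Lambda(1-\gamma\lambda_r)$ in case (i) and $\mathcal Q(z_+)$ in case (ii).

*Step 5: growth of the form.* By (13), (14) and (17), there is a constant $c_1$ such that

$$\begin{aligned}
\tfrac d{dt}\mathcal Q(u)&\ge\mathrm d\mathcal Q(u)[\mathcal Au]-c_1\big(\alpha\|u\|^2+\|u\|\|\zeta\|+\|u\|\sigma+\varepsilon m^2\big),\\
-\tfrac d{dt}\langle w,wQ^{-1}\rangle&\ge\|\zeta\|^2-c_1\big(\alpha\|u\|^2+\varepsilon m^2\big),\\
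-\tfrac d{dt}\big(b\|u\|^2\big)&\ge\sigma^2-c_1\varepsilon m^2.
\end{aligned}$$

Also, $\langle w,wQ^{-1}\rangle$ and $b\|u\|^2$ are $O(\varepsilon m^2)$. Set $\Lambda=c_1^2+1$ and

$$\mathcal N=\mathcal Q(u)-\Lambda\big(\langle w,wQ^{-1}\rangle+b\|u\|^2\big).$$

We can arrange that

$$\mathrm d\mathcal Q(u)[\mathcal Au]-2\nu\mathcal Q(u)-c_1(1+\Lambda)\alpha\|u\|^2\ge\|u\|^2.$$

In case (i) we do so by now fixing a large $\nu>0$. In case (ii) it holds once $\varepsilon=\alpha$ is small. For small $\varepsilon$ we then have

$$\dot{\mathcal N}-2\nu\mathcal N\ge\|u\|^2-c_1\|u\|(\|\zeta\|+\sigma)+\Lambda(\|\zeta\|^2+\sigma^2)-O(\varepsilon m^2)\ge\big(\tfrac12-O(\varepsilon)\big)m^2\ge0.$$

Since $\mathcal N$ is bounded on $[0,\infty)$, this forces $\mathcal N(0)\le0$.

At time zero both trajectories are within $\varepsilon$ of $\theta_0$, so $\mathcal N(0)=\mathcal N_0(z(0))+O(\varepsilon\|z(0)\|^2)$. For small $\varepsilon$, the difference $z(0)$ therefore cannot be a nonzero multiple of $z_+$. Each line parallel to $z_+$ meets $\mathcal S_\varepsilon(\theta_0)$ at most once, and Fubini's theorem shows that this set is null. ∎

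## D Proofs of Section 5

### D.1 Proof of Lemma 5.1

Let $v=\|N\|+\|E\|$. By (7), (10) and the hypotheses, there is $c_2>0$ such that, for large $t$,

$$\dot V\le-c_2v^2,\qquad \|\dot G\|+\|\dot H\|=O(v),\qquad \Gamma=O(v^2).$$

In particular, $\Phi$ and $\Gamma$ are bounded, and $G$ stays in a compact set of matrices of rank $r$. Since $\int v^2<\infty$, there are times $t_k\to\infty$ with $v(t_k)\to0$ and $G(t_k)\to G_0$. The point $G_0$ is critical, and $\bar V=V-\Phi(G_0)$ decreases to zero. If $\bar V$ reaches zero in finite time, the trajectory is constant afterwards. We may thus assume $\bar V>0$.

Łojasiewicz's inequality for analytic functions (see Absil et al., 2005) gives a neighborhood $\mathcal U$ of $G_0$ and $s\in[\frac12,1)$ such that $|\Phi-\Phi(G_0)|^s=O(\|\nabla\Phi\|)$ on $\mathcal U$. As $\Gamma$ is bounded, $\Gamma^s=O(v)$. While $G\in\mathcal U$, we therefore have $\bar V^s=O(v)$, and so

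$$v=O\big(-\tfrac d{dt}\bar V^{1-s}\big).$$

The length of the trajectory from time $t_k$ until $G$ leaves $\mathcal U$ is then $O(\bar V(t_k)^{1-s})$, which tends to zero. For large $k$, the generator never leaves $\mathcal U$ and the trajectory has finite length. By Lemma 4.2, its limit is an equilibrium.

Now suppose that the limit is optimal and $\lambda_r>\lambda_{r+1}$. From $K^{1/2}N=US-KU$ we get

$$\|(I-UU^\top)KU\|\le\sqrt{\lambda_1}\,\|N\|.$$

On the Grassmannian, $\operatorname{tr}(U^\top KU)$ has gradient $2(I-UU^\top)KU$ and a nondegenerate maximum at the principal subspace. Near that maximum, (6) gives $\Phi-\Phi_*=O(\|N\|^2)$. Hence $\bar V=O(v^2)$, and $\bar V$ decays exponentially. So does the remaining length of the trajectory, which is $O(\bar V^{1/2})$. ∎

### D.2 Proof of Theorem 5.2

Part (b) is Proposition 4.3(i).

For part (a), the set $\{V<\Phi_*+\eta\}$ is nonempty by Lemmas 3.1 and 3.2. On this set, (6) gives

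$$\Gamma<\eta,\qquad \|N\|^2<\eta,\qquad \operatorname{tr}(U^\top KU)>\lambda_1+\dots+\lambda_r-\eta.$$

By interlacing, the $j$-th eigenvalue of $U^\top KU$ is at most $\lambda_j$. Hence $X_*^\top X_*=U^\top KU\succeq(\lambda_r-\eta)I$. Since $G=X_*+N$, the smallest eigenvalues of $C$ and of $S=G^\top X_*$ are at least $\lambda_r-O(\sqrt\eta)$. By (9), the same holds for $P$. Then (8) gives

$$\gamma\|E\|^2\ge\gamma\big(\lambda_r-O(\sqrt\eta)\big)\|D\|^2.$$

As $\gamma\lambda_r>1$, the two inequalities required in Lemma 5.1 hold throughout the set when $\eta$ is small. By (10), the set is forward invariant. Every trajectory in it therefore converges to an equilibrium with $\Phi<\Phi_*+\eta$. There are finitely many critical values, so this equilibrium is optimal for small $\eta$. ∎

### D.3 Proof of Theorem 5.4

By Remark 5.3 we may assume $\lambda_d=1$. Put

$$\tau=\operatorname{tr}K,\qquad c=\frac1{25\,r\sqrt\tau}.$$

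Then $1\le\lambda_1\le\tau$, and (11) reads $\gamma\ge12\tau/c$.

*Step 1: entering the good region.* By Lemma 2.2, there is a time $t_0$ at which

$$\gamma\|E\|^2\le5\tau,\qquad \|X\|^2\le5\tau,\qquad \|G\|^2\le5\tau,\qquad P\preceq5r\,C.$$

At this time $\|E\|^2\le5c/12$. So $\Gamma<c/2$ by (7), and also $\sqrt{5r}\,\|E\|\le\frac12$.

Let $a$ be a unit eigenvector of $P$ for its smallest eigenvalue $p$. From $EY=XP-KG$ we get $KGa=pXa-EYa$. Since $K\succeq I$ and $\|Ya\|=\sqrt p$,

$$\sqrt p\le\sqrt{5r}\,\|Ga\|\le\sqrt{5r}\,\big(p\sqrt{5\tau}+\sqrt p\,\|E\|\big)\le5p\sqrt{r\tau}+\tfrac12\sqrt p.$$

Thus $p\ge1/(100r\tau)$ and $\lambda_{\min}(C)\ge1/(500r^2\tau)$. At time $t_0$ we therefore have

$$\lambda_{\min}(C)>c^2,\qquad \Gamma<c/2,\tag{18}$$

as well as $V\le\tau+\|G\|^2+\Gamma\le7\tau$.

*Step 2: staying in the good region.* Suppose that (18) first fails at a time $t_1>t_0$. On $[t_0,t_1]$ we have $\lambda_{\min}(S)\ge c$, so (9) gives $p\ge c/2$. By (7),

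$$\|D\|^2\le\frac{2\tau}c\|E\|^2\le\frac\gamma6\|E\|^2.\tag{19}$$

By (10), $V$ is nonincreasing on this interval. By (6), $\|N\|^2\le7\tau$ there.

Suppose first that $a^\top C(t_1)a=c^2$ for a unit vector $a$. Then (3) gives $a^\top\dot C(t_1)a\ge2(c/2-c^2)>0$. This is impossible, because $a^\top Ca>c^2$ just before $t_1$.

Suppose instead that $\Gamma(t_1)=c/2$. Then $\|E\|\ge\sqrt{c/2}$ by (7). At time $t_1$, (10) and (19) give

$$\dot\Gamma\le\|E\|\left(\frac{2\sqrt{14}\,\tau}{\sqrt c}-\frac53\gamma\|E\|\right)\le\frac{\tau\|E\|}{\sqrt c}\big(2\sqrt{14}-10\sqrt2\big)<0.$$

This is impossible, because $\Gamma<c/2$ just before $t_1$. Hence (18) and (19) hold for all $t\ge t_0$.

*Step 3: identifying the limit.* Lemma 5.1 applies with $\beta=1/6$, so every trajectory converges to an equilibrium. If $r=d$, every equilibrium is optimal. If $r<d$, Proposition 4.3(ii) applies because $\gamma\lambda_d>1$, and the limit is optimal for almost every initial point. The exponential rate is the last assertion of Lemma 5.1. ∎
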